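\documentclass{article}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}

\newcommand{\sa}{{\dagger}}
\newcommand{\sai}{{\ddagger}}
\newcommand{\safe}{{\blacktriangle}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\lang}{\mathcal{L}}
\newcommand{\sys}{\mathbf{S}}
\newcommand{\dia}[1]{\langle #1\rangle}
\newcommand{\ext}[1]{\|#1\|}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\sub}{\mathit{sub}}
\newcommand{\go}{\mathit{go}}
\newcommand{\init}{\mathit{init}}
\newcommand{\inn}{\mathit{in}}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}
\title{Axiomatising Anonymous Public Announcements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\AA}gotnes, Galimullin, Satoh and Tojo extended epistemic logic with pseudo-anonymous announcements, safe anonymous announcements and a fixpoint modality for safety. They proved completeness for the static language, which has only the last of these. We prove completeness for every combination of the three operators, each in its own language, for $n$ agents and every anonymity threshold $k$ with $3\le k\le n$. The systems are finitary. Those for pseudo-anonymous announcements use an operator that names the announcer, which we show to be definable. The result does not follow by translation into the static language: if $n>k$ then, contrary to a claim in the original paper, safe announcements add expressive power, and every further level of nesting adds more. In that case our system for safe announcements also becomes incomplete if its induction rule is limited to sequences of bounded length. Finally, satisfiability is \textsc{ExpTime}-complete for epistemic logic with safety or safe announcements, and \textsc{2ExpTime}-complete once pseudo-anonymous announcements are added.
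\end{abstract}

\section{Introduction}

A member of a committee leaves an unsigned note on the table. Her colleagues learn what the note says, and also that one of them knew it. Now a second member would like to reply without being identified. Whether he can do so depends on what the first note has taught everybody. To reason about even this short exchange, we need a logic that tells us what can be said safely \emph{after} something has been said anonymously.

A language for this purpose was introduced by {\AA}gotnes, Galimullin, Satoh and Tojo \cite{agst}. It adds three operators to multi-agent epistemic logic. The formula $[\phi\sa]\psi$ says that $\psi$ holds after a \emph{pseudo-anonymous} announcement of $\phi$, that is, an unsigned announcement by any agent who knows $\phi$. The \emph{safety} formula $\safe\phi$ is the greatest fixpoint of ``at least three agents know $\phi\wedge x$''. The formula $[\phi\sai]\psi$ says that $\psi$ holds after a \emph{safe} announcement of $\phi$, whose author knows $\safe\phi$. The main theorem of \cite{agst} is a complete axiomatisation of the static language $\lang_\safe$, which has neither kind of announcement. Axiomatisations of the dynamic languages in their own vocabulary are left open there.

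In this paper we extend that theorem to all the languages built from the three operators (Theorem~\ref{thm:complete}). We also replace the number three by an arbitrary threshold $k$ with $3\le k\le n$, where $n$ is the number of agents. Larger thresholds protect the announcer against coalitions.

There are two obstacles. The first is that announcements cannot in general be translated away. It is claimed in \cite[Lemma 4 and Corollary 2]{agst} that safe announcements add no expressive power to $\lang_\safe$. We show that this holds exactly when $n=k$. For $n>k$, and thus in the original setting with four or more agents, the nesting depth of safe announcements gives a strict hierarchy (Theorem~\ref{thm:hierarchy}). The completeness theorem of \cite{agst} is not affected by this correction, but it does not reach the dynamic logic, even through a translation. We therefore use an induction rule for safety after a sequence of announcements. For safe announcements and $n>k$, we show that this rule needs sequences of unbounded length (Theorem~\ref{thm:unbounded}).

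The second obstacle is that the natural axioms for $\phi\sa$ mention the announcer, whereas the language does not. We prove that an operator naming the announcer is definable, even in front of fixpoints and further announcements. The reason is that safety after an announcement does not depend on who made it.

The completeness proof also gives the finite model property and a decision procedure. For the six languages that can express safety we prove matching lower bounds: satisfiability is \textsc{ExpTime}-complete without $\sa$ and \textsc{2ExpTime}-complete with it (Theorem~\ref{thm:complexity}).

Epistemic accounts of anonymity include \cite{ho}, and the dynamic setting is that of public announcement logic \cite{plaza} and action models \cite{bms,del}. Baltag, Moss and Solecki \cite{bms} showed that announcements cannot be eliminated in front of common knowledge, and gave an induction rule with one invariant for each event. Our rule adapts theirs to the non-normal modality $\safe$. A rule ranging over sequences of dynamic operators also appears in \cite{aw}. Another approach, taken in \cite{lcc}, is to enrich the static language until reduction axioms exist; here we want to keep the language fixed. General completeness theorems for flat fixpoint logics \cite{sv,schv} concern static languages. Our proof combines elimination of types \cite{pratt} with the Kozen--Parikh way of finding invariants \cite{kp}, and indexes subformulas by sequences of announcements as Lutz does \cite{lutz}. The complexity bounds parallel those for common knowledge, which is \textsc{ExpTime}-complete with or without public announcements \cite{hm,lutz} and \textsc{2ExpTime}-complete with arbitrary action models \cite{cs}.

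Section~\ref{sec:background} fixes the languages and their semantics, and Section~\ref{sec:expressivity} compares their expressive power. Section~\ref{sec:axioms} presents the proof systems and proves the main theorem. Section~\ref{sec:complexity} deals with complexity, and Section~\ref{sec:discussion} with remaining questions.

\section{Background}
\label{sec:background}

Throughout, $N$ is a fixed finite set of $n$ agents, $P$ is a countably infinite set of atoms, and $k$ is a fixed \emph{threshold} with $3\le k\le n$. We write $N^k$ for the set of groups of exactly $k$ agents. The setting of \cite{agst} is $k=3$.

\begin{definition}
A \emph{model} $M=(S,\sim,V)$ consists of a set of states $S$, an equivalence relation $\sim_c$ on $S$ for each $c\in N$, and a valuation $V:P\to 2^S$. A set $Z\subseteq S$ is \emph{safe} if for every $s\in Z$ there are at least $k$ agents $c$ such that the $\sim_c$-class of $s$ is contained in $Z$.
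\end{definition}

Unions of safe sets are safe, so every set has a largest safe subset. We allow an update to produce the empty model.

\begin{definition}
The language $\lang_{\sa\sai\safe}$ is given by
\[\phi::=\top\mid p\mid\neg\phi\mid\phi\wedge\phi\mid K_c\phi\mid[\phi\sa]\phi\mid[\phi\sai]\phi\mid\safe\phi,\]
where $p\in P$ and $c\in N$. For $O\subseteq\{\sa,\sai,\safe\}$, the language $\lang_O$ keeps only those of the last three constructs that are listed in $O$.
\end{definition}

We call $\phi\sa$ and $\phi\sai$ \emph{announcements}, and let $A$ range over them. We put $\dia{A}=\neg[A]\neg$, $\hat K_c=\neg K_c\neg$ and $E_G\phi=\bigwedge_{c\in G}K_c\phi$.

Each announcement $A$ has a set $H(A)$ of \emph{events}. The announcement $\phi\sa$ has an event $\phi\sa_a$ for every $a\in N$, with precondition $\pre(\phi\sa_a)=K_a\phi$. We let $\phi\sa_a\sim_c\phi\sa_b$ iff ($a=c\Leftrightarrow b=c$). The announcement $\phi\sai$ has a single event, also written $\phi\sai$, which is related to itself for all agents and has precondition $\safe\phi$.

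\begin{definition}
The \emph{update} $M^A$ has as states the pairs $(s,e)$ with $e\in H(A)$ and $M,s\models\pre(e)$. We let $(s,e)\sim_c(t,f)$ iff $s\sim_c t$ and $e\sim_c f$, and $(s,e)$ has the valuation of $s$. Write $\ext{\phi}_M$ for the set of states of $M$ where $\phi$ holds. Atoms, Boolean connectives and $K_c$ are interpreted as usual, and
\[\begin{array}{lll}
M,s\models\safe\phi&\text{iff}&s\text{ is in the largest safe subset of }\ext{\phi}_M,\\
M,s\models[A]\psi&\text{iff}&M^A,(s,e)\models\psi\text{ for every state of }M^A\text{ of the form }(s,e).
\end{array}\]
\end{definition}

By reflexivity, $\safe\phi$ is the greatest fixpoint of $\bigvee_{G\in N^k}E_G(\phi\wedge x)$. We identify $M^{\phi\sai}$ with the restriction of $M$ to $\ext{\safe\phi}_M$.

For a sequence $\alpha=A_1\cdots A_m$ of announcements, $H(\alpha)$ is the set of \emph{histories} $e_1\cdots e_m$ with $e_i\in H(A_i)$. The empty sequence and history are written $\epsilon$. The relations $\sim_c$ are extended componentwise to $H(\alpha)$, and $\tau\sim_c\sigma$ always presupposes that $\tau$ and $\sigma$ belong to the same $H(\alpha)$. States of the iterated update $M^\alpha$ are written $(s,\sigma)$. Thus $(s,\sigma)\sim_c(t,\tau)$ iff $s\sim_c t$ and $\sigma\sim_c\tau$.

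Inductions on formulas use the following \emph{size}. Atoms and $\top$ have size $1$. Each of $\neg,\wedge,K_c,\safe$ adds $1$ to the total size of its arguments. Further, $|\phi\sa|=|\phi\sai|=|\phi|+2$ and $|[A]\psi|=|A|+|\psi|+1$. Note that $|\pre(e)|<|A|$ for $e\in H(A)$.

Bisimulations are defined as usual \cite{del}. We write $\lang\preccurlyeq\lang'$ if every formula of $\lang$ has an equivalent in $\lang'$, and use $\prec$ and $\approx$ for the associated strict order and equivalence. For $k=3$, the two validities below are essentially Lemmas 3 and 5 of \cite{agst}.

\begin{lemma}
\label{lem:basic}
All formulas are invariant under bisimulation. Moreover, the formulas $[\phi\sai]\psi\leftrightarrow[(\safe\phi)\sa]\psi$ and $\safe\phi\leftrightarrow\dia{\phi\sai}\top$ are valid.
\end{lemma}
\begin{proof}
Invariance is proved by induction on size. For $\safe$, the image of a safe set under a bisimulation is safe, by the back condition. For $[A]$, bisimilar states $s,t$ agree on the preconditions, so linking $(s,e)$ with $(t,e)$ gives a bisimulation between the updates.

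Now consider the projection from $M^{(\safe\phi)\sa}$ to $M^{\phi\sai}$. At every $\safe\phi$-state at least $k$ agents know $\safe\phi$, so the projection is onto. It clearly satisfies the atom and forth conditions. For back, let $a$ be the announcer at $s$, and let $s\sim_c t$ in $M^{\phi\sai}$. If $a=c$, then $c$ can also announce at $t$. If $a\ne c$, choose any announcer at $t$ other than $c$. So the projection is a bisimulation, which gives the first validity. The second is immediate.
\end{proof}

In \cite{agst}, the update for $\phi\sai$ is defined to be $M^{(\safe\phi)\sa}$. By Lemma~\ref{lem:basic} and induction on formulas, that definition and ours give the same truth values. The model $M^{(\safe\phi)\sa}$ also explains the threshold: any $j$ non-announcers who pool their information there are left with at least $k-j$ possible announcers.

\section{Expressive Power}
\label{sec:expressivity}

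Lemma~\ref{lem:basic} gives
\[\lang_\safe\ \preccurlyeq\ \lang_\sai\approx\lang_{\sai\safe}\ \preccurlyeq\ \lang_{\sa\safe}\approx\lang_{\sa\sai}\approx\lang_{\sa\sai\safe}.\]
We now determine when the two inequalities are strict.

\subsection{Nested safe announcements}

An announcement removes uncertainty, so a set can become safe although it was not safe before. We build a model in which this happens repeatedly, with just one non-trivial safe announcement available at each stage before the last. Assume that $n>k$. Choose four \emph{active} agents $a_1,\dots,a_4$. Give $k-3$ further agents the identity relation, and the remaining $n-k-1$ agents the universal relation. In such a model, and in its restrictions, a set $Z$ is safe iff at each state of $Z$ at most one active agent has a class that leaves $Z$.

\begin{definition}
\label{def:tower}
Let $m\ge1$. The model $M_1$ consists of \emph{blocks} $B_1,\dots,B_m,X,Y$, where block $C$ has the states $(C,j)$ for $j\in\mathbb N$. Put $C[j]=\{(C,j),(C,j+1)\}$. Initially, the classes of $a_1$ and $a_2$ are the sets $C[j]$ with $j$ even. Those of $a_3$ and $a_4$ are the sets $C[j]$ with $j$ odd and the singletons $\{(C,0)\}$.

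Consider the following \emph{clauses}, where $1\le i<m$ and $D\Rightarrow C$ is short for $D,D\Rightarrow C$:
\[\begin{array}{lll}
B_{i+1}\Rightarrow B_i,\qquad&X\Rightarrow B_m,\qquad&Y\Rightarrow B_m,\\
B_i,B_{i+1}\Rightarrow X,\qquad&B_m,X\Rightarrow Y,\qquad&B_m,Y\Rightarrow X.
\end{array}\]
Number them $0,\dots,R-1$. If clause $r$ is $D,D'\Rightarrow C$, merge the $a_1$-classes $C[4r]$ and $D[4r]$, and merge the $a_2$-classes $C[4r]$ and $D'[4r+2]$. Also merge the $a_3$-classes $Y[j]$ and $B_1[j]$ for every odd $j>4R$.

The atom $p_i$ is true exactly on $B_i$, the atom $q$ is false exactly at $(X,0)$, and the atom $y$ is true exactly at the states $(Y,j)$ with $j\le4R$. Other atoms are false. For $1\le i\le m+1$, let $M_i$ be the restriction of $M_1$ to $S_i=B_i\cup\dots\cup B_m\cup X\cup Y$. In particular, $S_{m+1}=X\cup Y$.
\end{definition}

The atom $y$ and the merged $a_3$-classes will be needed only in Section~\ref{sec:unbounded}.

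\begin{lemma}
\label{lem:tower}
For $i\le m$, the safe sets of $M_i$ are $\emptyset$, $S_{i+1}$ and $S_i$. The safe sets of $M_{m+1}$ are $\emptyset$, $X$, $Y$ and $X\cup Y$.
\end{lemma}
\begin{proof}
Consecutive states of a block are linked by two active agents, so a safe set is a union of blocks. The only states at which two active agents have classes leaving the block are those of $C[4r]$, where clause $r$ is $D,D'\Rightarrow C$. These two classes lead to $D$ and $D'$, respectively. Hence a union of blocks is safe in $M_i$ iff the set $F$ of the remaining blocks of $M_i$ is closed under those clauses that mention only blocks of $M_i$.

In $M_{m+1}$ there are no such clauses. Let $i\le m$. The empty set, the set $\{B_i\}$ and the set of all blocks of $M_i$ are closed. Suppose that a closed set $F$ contains a block other than $B_i$. If $i<m$, the clauses in the first row put $B_{i+1}$ and $B_i$ in $F$. Then $F$ contains $X$, hence $B_m$, and hence $Y$ and all of $B_i,\dots,B_m$. If $i=m$, then $F$ contains $X$ or $Y$, hence $B_m$, and hence both $X$ and $Y$.
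\end{proof}

We use an auxiliary interpretation $\Vdash$ of $\lang_{\sai\safe}$ on the models $M_1,\dots,M_{m+1}$. It is defined like $\models$, with one change: in $M_{m+1}$, the formula $\safe\phi$ denotes $X\cup Y$ if $\phi$ holds everywhere, and $\emptyset$ otherwise. So $\Vdash$ overlooks the two safe sets $X$ and $Y$. This is well defined, because a non-empty update of $M_i$ is either $M_i$ or, for $i\le m$, the model $M_{i+1}$.

Call a set $Z$ \emph{balanced} if $(X,j)\in Z\Leftrightarrow(Y,j)\in Z$ for all sufficiently large $j$.

\begin{lemma}
\label{lem:balanced}
For $2\le i\le m+1$, the $\Vdash$-extension in $M_i$ of every formula of $\lang_{\sai\safe}$ is balanced.
\end{lemma}
\begin{proof}
We use induction on the formula, for all such $i$ at once. Atoms and Boolean connectives are clear. Since $B_1$ is absent, the classes of the active agents at large positions of $X$ and $Y$ are the initial ones, which are the same in both blocks. So $K_c$ preserves balance for active $c$. It also does so when $\sim_c$ is the identity or universal. The extension of $\safe\phi$ is empty or contains $X\cup Y$. Finally, $[\phi\sai]\psi$ either holds everywhere, or agrees on $X\cup Y$ with the extension of $\psi$ in $M_i$ or $M_{i+1}$.
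\end{proof}

Define the \emph{depth} of a formula of $\lang_{\sai\safe}$ by $d([\phi\sai]\psi)=\max(d(\phi),1+d(\psi))$. Atoms and $\top$ have depth $0$, and the other connectives take the maximum over their arguments. Let $\lang^h_{\sai\safe}$ consist of the formulas of depth at most $h$, so that $\lang^0_{\sai\safe}=\lang_\safe$.

\begin{theorem}
\label{thm:hierarchy}
If $n=k$, then $\lang_\safe\approx\lang_\sai$. If $n>k$, then $\lang^h_{\sai\safe}\prec\lang^{h+1}_{\sai\safe}$ for every $h\ge0$, and in particular $\lang_\safe\prec\lang_\sai$.
\end{theorem}
\begin{proof}
If $n=k$, safe sets are closed under all relations. The inclusion of $M^{\phi\sai}$ in $M$ is then a bisimulation, so $[\phi\sai]\psi$ is equivalent to $\safe\phi\to\psi$.

Let $n>k$ and $m=h+2$. By induction on $\psi$, the relations $\models$ and $\Vdash$ agree on $\psi$ in $M_i$ whenever $i+d(\psi)\le m$, since the evaluation never reaches $M_{m+1}$. By Lemma~\ref{lem:balanced}, every formula of depth at most $h$ therefore has a balanced extension in $M_2$. Now consider
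\[[\neg p_2\sai]\cdots[\neg p_m\sai]\safe q,\]
which has depth $h+1$. By Lemma~\ref{lem:tower}, its announcements lead from $M_2$ to $M_{m+1}$, where $\safe q$ denotes $Y$. So in $M_2$ it is true throughout $Y$ and false throughout $X$.
\end{proof}

For $k=3$, $n\ge4$ and $h=0$, we find that $[\neg p_2\sai]\neg[q\sai]\bot$ has no equivalent in $\lang_\safe$. This contradicts \cite[Lemma 4]{agst}. The argument given there eliminates announcements from the outside in, in order to keep $\safe$ out of their scope. It breaks down when one announcement meets another. Whether the two are composed or the inner one is reduced, the precondition of the inner one ends up in the scope of the outer one, and that precondition contains $\safe$.

\subsection{Pseudo-anonymous announcements}

The second inequality is strict even when $n=k$.

\begin{proposition}
\label{prop:dagger}
$\lang_{\sai\safe}\prec\lang_{\sa\safe}$.
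\end{proposition}
\begin{proof}
Take $\mathbb Z$ as the set of states, with $a$-classes $\{2j,2j+1\}$ and $b$-classes $\{2j-1,2j\}$. Give $k-2$ further agents the identity relation and the other $n-k$ the universal relation. Let $p$ be false only at $0$, let $q$ be false only at $-2$, and let other atoms be false everywhere. A proper safe subset must be closed under $\sim_a$ and $\sim_b$, so the only safe sets are $\emptyset$ and $\mathbb Z$. By induction, the truth value of an $\lang_{\sai\safe}$-formula at $j$ depends only on the parity of $j$ once $|j|$ is large enough.

Now update with $p\sa$. No copy of $0$ remains, so the copies of the positive integers form a safe set of $q$-states. The universal agents never announce, so their relations stay universal, and proper safe subsets are still closed under $\sim_a$ and $\sim_b$. Let $e$ be the event of an agent with the identity relation. The states $(j,e)$ with $j<0$ all exist, are connected by $\sim_a$ and $\sim_b$, and include a $\neg q$-state. Hence none of them satisfies $\safe q$. So $[p\sa]\safe q$ is true at all positive integers and false at all negative ones.
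\end{proof}

\section{Axiomatisation}
\label{sec:axioms}

Unless stated otherwise, we work in a language $\lang_O$ such that $\safe\in O$ whenever $\sai\in O$. The two remaining languages, $\lang_\sai$ and $\lang_{\sa\sai}$, will be handled by treating $\safe$ as an abbreviation.

\subsection{Naming the announcer}

It is observed in \cite[Section 5]{agst} that $\lang_\sa$ would have reduction axioms if it had a modality for each event $\phi\sa_a$. We show that these modalities are definable in every language with $\sa$. In the absence of safety this is the usual reduction for action models. In its presence no reduction to the static language exists, by Proposition~\ref{prop:dagger}, and we use the following fact instead.

\begin{lemma}
\label{lem:blind}
Let $e,f\in H(A)$ and $\sigma\in H(\alpha)$. If $(s,e\sigma)$ and $(s,f\sigma)$ are both states of $M^{A\alpha}$, then they belong to the same safe sets.
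\end{lemma}
\begin{proof}
At most two agents distinguish $e$ from $f$, and hence $(s,e\sigma)$ from $(s,f\sigma)$. If one of these states lies in a safe set, then so do its classes for $k\ge3$ agents. One of those classes contains the other state.
\end{proof}

The lemma lets us forget one announcer at a time, provided that we check that the rest of the history can still be executed. This is what the last clause of the next definition does.

\begin{definition}
For histories $\sigma$ and formulas $\psi$ of $\lang_O$, define formulas $Q_\sigma$ and $\psi^\sigma$ of $\lang_O$ as follows, where $p\in P\cup\{\top\}$:
\begin{gather*}
Q_\epsilon=\top,\qquad Q_{\sigma e}=Q_\sigma\wedge\pre(e)^\sigma,\\
p^\sigma=p,\qquad(\neg\psi)^\sigma=\neg\psi^\sigma,\qquad(\psi\wedge\chi)^\sigma=\psi^\sigma\wedge\chi^\sigma,\\
(K_c\psi)^\sigma=K_c\bigwedge_{\tau\sim_c\sigma}(Q_\tau\to\psi^\tau),\qquad
([A]\psi)^\sigma=\bigwedge_{e\in H(A)}(Q_{\sigma e}\to\psi^{\sigma e}),\\
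(\safe\psi)^\epsilon=\safe\psi,\qquad
(\safe\psi)^{e\sigma}=\dia{A}\big(Q_\sigma\wedge(\safe\psi)^\sigma\big)\quad\text{for }e\in H(A).
\end{gather*}
\end{definition}

For $\sigma\in H(A_1\cdots A_m)$, give $Q_\sigma$ the rank $\sum_i|A_i|$ and give $\psi^\sigma$ the rank $|\psi|+\sum_i|A_i|$. Every recursive call lowers the rank, so the definition is well founded.

\begin{lemma}
\label{lem:naming}
Let $\sigma\in H(\alpha)$. Then $M,s\models Q_\sigma$ iff $(s,\sigma)$ is a state of $M^\alpha$. In that case, $M,s\models\psi^\sigma$ iff $M^\alpha,(s,\sigma)\models\psi$.
\end{lemma}
\begin{proof}
We use induction on rank, for all models at once. Every clause except the last restates the semantics. For the last, let $(s,e\sigma)$ be a state of $M^{A\alpha}$. By the induction hypothesis for $M^A$, the formula $\dia{A}(Q_\sigma\wedge(\safe\psi)^\sigma)$ holds at $s$ iff there is an $f\in H(A)$ such that $(s,f\sigma)$ is a state of $M^{A\alpha}$ satisfying $\safe\psi$. By Lemma~\ref{lem:blind}, this is so iff $(s,e\sigma)$ satisfies $\safe\psi$.
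\end{proof}

For an event $e=\phi\sa_a$, we let $\dia{e}\psi$ abbreviate $K_a\phi\wedge\psi^e$. For $e=\phi\sai$, the formula $\dia{e}\psi$ is just $\neg[\phi\sai]\neg\psi$. For $\sigma=e_1\cdots e_m\in H(\alpha)$, put $\dia{\sigma}\psi=\dia{e_1}\cdots\dia{e_m}\psi$. This is a formula of $\lang_O$, and by Lemma~\ref{lem:naming},
\begin{equation}
\label{eq:sem}
M,s\models\dia{\sigma}\psi\quad\text{iff}\quad(s,\sigma)\text{ is a state of }M^\alpha\text{ that satisfies }\psi.
\end{equation}

\subsection{The proof systems}

The system $\sys_O$ is given in Table~\ref{tab:system}, with all formulas and announcements taken from $\lang_O$. The second part is present if $O$ contains $\sa$ or $\sai$, and the third if it contains $\safe$. The systems $\sys_\sai$ and $\sys_{\sa\sai}$ are obtained from $\sys_{\sai\safe}$ and $\sys_{\sa\sai\safe}$ by replacing each $\safe\phi$ with $\dia{\phi\sai}\top$ in all instances of the axioms and rules, after unfolding abbreviations.

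\begin{table}[t]
\centering
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{ll}
\toprule
the axioms and rules of multi-agent S5&S5\\
\midrule
$\dia{e}p\leftrightarrow\pre(e)\wedge p$, for $p\in P\cup\{\top\}$&Atoms\\
$\dia{e}\neg\psi\leftrightarrow\pre(e)\wedge\neg\dia{e}\psi$&Negation\\
$\dia{e}(\psi\wedge\chi)\leftrightarrow\dia{e}\psi\wedge\dia{e}\chi$&Conjunction\\
$\dia{e}K_c\psi\leftrightarrow\pre(e)\wedge K_c\bigwedge_{f\sim_c e}(\pre(f)\to\dia{f}\psi)$&Knowledge\\
$[A]\psi\leftrightarrow\bigwedge_{e\in H(A)}(\pre(e)\to\dia{e}\psi)$&Choice\\
from $\psi\to\chi$, derive $\dia{e}\psi\to\dia{e}\chi$&Monotonicity\\
\midrule
$\safe\psi\to\psi\wedge\bigvee_{G\in N^k}E_G\safe\psi$&Mix\\
from the premises, one for each $\sigma\in H(\alpha)$,&Induction\\
\quad$\chi_\sigma\to\dia{\sigma}\psi\wedge\bigvee_{G\in N^k}\bigwedge_{c\in G}K_c\bigwedge_{\tau\sim_c\sigma}(\dia{\tau}\top\to\chi_\tau)$,&\\
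derive $\chi_\rho\to\dia{\rho}\safe\psi$ for any $\rho\in H(\alpha)$&\\
\bottomrule
\end{tabular}
\caption{The system $\sys_O$. Here $\alpha$ is any finite, possibly empty, sequence of announcements.}
\label{tab:system}
\end{table}

A sequence of safe announcements has a single history $\sigma$, and Induction then reads:
\[\text{from }\ \chi\to\dia{\sigma}\psi\wedge\bigvee_{G\in N^k}E_G(\dia{\sigma}\top\to\chi),\ \text{ derive }\ \chi\to\dia{\sigma}\safe\psi.\]
For $\sigma=\epsilon$ and $k=3$, this follows from the induction and monotonicity rules for $\safe$ in \cite{agst}, and our Mix is S5-equivalent to theirs. So their completeness theorem follows from the case $O=\{\safe\}$, $k=3$ of ours.

\subsubsection{Soundness}

\begin{proposition}
\label{prop:sound}
$\sys_O$ is sound for every $O\subseteq\{\sa,\sai,\safe\}$.
\end{proposition}
\begin{proof}
The second part of the table is sound by (\ref{eq:sem}) and the definition of updates. Mix says that $\ext{\safe\psi}_M$ is a safe subset of $\ext{\psi}_M$. Suppose that the premises of Induction hold throughout $M$, and let $Z=\{(s,\sigma):\sigma\in H(\alpha)\text{ and }M,s\models\chi_\sigma\}$. By (\ref{eq:sem}), the premises say that $Z$ is a subset of $\ext{\psi}_{M^\alpha}$ and is safe in $M^\alpha$. Hence $Z\subseteq\ext{\safe\psi}_{M^\alpha}$, which is the conclusion. For $\sys_\sai$ and $\sys_{\sa\sai}$, the replacement of $\safe$ preserves meaning by Lemma~\ref{lem:basic}.
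\end{proof}

\subsubsection{Completeness}

We first lift the axioms from events to histories. Put
\[K_c^\sigma\psi=K_c\bigwedge_{\tau\sim_c\sigma}(\dia{\tau}\top\to\dia{\tau}\psi).\]

\begin{lemma}
\label{lem:lift}
The following are derivable in $\sys_O$, as far as their operators belong to $\lang_O$.
\begin{enumerate}
\item $\dia{\epsilon}\top$, \ $\dia{\sigma}\psi\to\dia{\sigma}\top$, \ and \ $\dia{\sigma e}\top\leftrightarrow\dia{\sigma}\pre(e)$.
\item $\dia{\sigma}p\leftrightarrow\dia{\sigma}\top\wedge\dia{\epsilon}p$.
\item $\dia{\sigma}\neg\psi\leftrightarrow\dia{\sigma}\top\wedge\neg\dia{\sigma}\psi$ \ and \ $\dia{\sigma}(\psi\wedge\chi)\leftrightarrow\dia{\sigma}\psi\wedge\dia{\sigma}\chi$.
\item $\dia{\sigma}K_c\psi\leftrightarrow\dia{\sigma}\top\wedge K_c^\sigma\psi$.
\item $K_c^\sigma\psi\wedge\dia{\tau}\top\to\dia{\tau}\psi$, \ for $\tau\sim_c\sigma$.
\item $\dia{\sigma}[A]\psi\leftrightarrow\dia{\sigma}\top\wedge\bigwedge_{e\in H(A)}(\dia{\sigma e}\top\to\dia{\sigma e}\psi)$.
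\item $\dia{\sigma}\safe\psi\to\dia{\sigma}\psi\wedge\bigvee_{G\in N^k}\bigwedge_{c\in G}K_c^\sigma\safe\psi$.
\end{enumerate}
\end{lemma}
\begin{proof}
By repeated Monotonicity, $\dia{\sigma}$ preserves derivable implications and equivalences. With Atoms, this gives item 1. By Negation and Conjunction, $\dia{e}$ provably commutes with all Boolean connectives under the assumption $\pre(e)$.

Items 2--4 are proved by induction on the length of the history. They are trivial for $\epsilon$. To pass from $\sigma$ to $e\sigma$, apply $\dia{e}$ to both sides of the equivalence for $\sigma$. Items 2 and 3 then follow from Atoms, Negation and Conjunction, because $\dia{e\sigma}\top$ provably implies $\pre(e)$. For item 4 we get $\dia{e\sigma}K_c\psi\leftrightarrow\dia{e\sigma}\top\wedge\dia{e}K_c^\sigma\psi$. By Knowledge and Boolean commutation, the last conjunct is equivalent to
\[\pre(e)\wedge K_c\bigwedge_{f\sim_c e}\ \bigwedge_{\tau\sim_c\sigma}\big(\pre(f)\wedge\dia{f\tau}\top\to\dia{f\tau}\psi\big).\]
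Here $\pre(e)$ follows from $\dia{e\sigma}\top$ and $\pre(f)$ from $\dia{f\tau}\top$. Dropping them leaves $K_c^{e\sigma}\psi$.

Item 5 follows from the truth axiom of S5. By item 3, $\dia{\sigma}$ commutes with Boolean connectives under the assumption $\dia{\sigma}\top$. Applying $\dia{\sigma}$ to Choice and to Mix, and using items 1 and 4, we obtain items 6 and 7.
\end{proof}

Fix a formula $\gamma\in\lang_O$. We record each subformula together with the sequence of announcements after which it is evaluated.

\begin{definition}
Let $\sub(\gamma)$ be the least set of pairs that contains $(\epsilon,\gamma)$ and, whenever it contains $(\alpha,\psi)$, also contains:
\begin{itemize}
\item $(\alpha,\top)$;
\item $(\epsilon,\psi)$, if $\psi$ is an atom;
\item $(\alpha,\chi)$ for each argument $\chi$ of $\psi$, if the main connective of $\psi$ is $\neg$, $\wedge$, $K_c$ or $\safe$;
\item $(\alpha A,\chi)$ and all $(\alpha,\pre(e))$ with $e\in H(A)$, if $\psi=[A]\chi$.
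\end{itemize}
The \emph{closure} $\cl(\gamma)$ consists of the expressions $\dia{\sigma}\psi$ and $K_c^\sigma\psi$, for $(\alpha,\psi)\in\sub(\gamma)$, $\sigma\in H(\alpha)$ and $c\in N$.
\end{definition}

We treat these expressions as formal names, that is, as tuples $(\sigma,\psi)$ and $(c,\sigma,\psi)$, and unfold them to formulas only in derivations. It does no harm if two names unfold to the same formula. The set $\sub(\gamma)$ has $O(n|\gamma|)$ members. So if $\gamma$ has $h$ occurrences of $\sa$, then
\begin{equation}
\label{eq:size}
|\cl(\gamma)|=O(n^{h+2}|\gamma|).
\end{equation}

A \emph{type} is a set $\Gamma\subseteq\cl(\gamma)$ which, viewed as a truth assignment, satisfies every formula of Lemma~\ref{lem:lift} whose displayed expressions all belong to $\cl(\gamma)$. Let $\underline\Gamma$ be the conjunction of the members of $\Gamma$ and the negations of the members of $\cl(\gamma)\setminus\Gamma$. A set $W$ of types is \emph{exhaustive} if $\vdash\bigvee_{\Gamma\in W}\underline\Gamma$. By Lemma~\ref{lem:lift} and propositional logic, the set of all types is exhaustive.

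\begin{definition}
For a set $W$ of types, the model $M_W$ has $W$ as its set of states. We let $\Gamma\sim_c\Delta$ iff $\Gamma$ and $\Delta$ contain the same expressions of the form $K_c^\sigma\psi$, and $p$ is true at $\Gamma$ iff $\dia{\epsilon}p\in\Gamma$. For $(\alpha,\psi)\in\sub(\gamma)$, put
\[W_\alpha(\psi)=\{(\Gamma,\sigma)\in W\times H(\alpha):\dia{\sigma}\psi\in\Gamma\}.\]
We write $W_\alpha$ for $W_\alpha(\top)$, equipped with the componentwise relations.

A type $\Gamma\in W$ is \emph{defective in $W$} if one of the following holds for some $\alpha$ and $\sigma\in H(\alpha)$.
\begin{itemize}
\item[(D1)] Some $K_c^\sigma\psi$ is in $\cl(\gamma)\setminus\Gamma$, although every $(\Delta,\tau)\in W_\alpha$ with $\Delta\sim_c\Gamma$ and $\tau\sim_c\sigma$ lies in $W_\alpha(\psi)$.
\item[(D2)] Some $\dia{\sigma}\safe\psi$ is in $\cl(\gamma)\setminus\Gamma$, although $(\Gamma,\sigma)$ lies in a set $Z\subseteq W_\alpha(\psi)$ that is safe in $W_\alpha$.
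\end{itemize}
\end{definition}

Note that $W_\alpha(\psi)\subseteq W_\alpha$ and $W_\epsilon=W\times\{\epsilon\}$, by item 1 of Lemma~\ref{lem:lift}. The structure $W_\alpha$ is what the types predict the update $M_W^\alpha$ to be.

\begin{lemma}
\label{lem:defect}
If $W$ is exhaustive and $\Gamma$ is defective in $W$, then $W\setminus\{\Gamma\}$ is exhaustive.
\end{lemma}
\begin{proof}
We show that $\vdash\neg\underline\Gamma$. We use the following fact, for $\Theta\in W$ and any formula $\xi$:
\begin{equation}
\label{eq:know}
\text{if }\vdash\underline\Delta\to\xi\text{ for all }\Delta\in W\text{ with }\Delta\sim_c\Theta,\text{ then }\vdash\underline\Theta\to K_c\xi.
\end{equation}
To see this, let $\kappa$ be the conjunction of those conjuncts of $\underline\Theta$ that come from expressions $K_c^\sigma\psi$. It contradicts $\underline\Delta$ whenever $\Delta\not\sim_c\Theta$. Since $W$ is exhaustive, $\vdash\kappa\to\xi$. By introspection, $\vdash\kappa\to K_c\kappa$, and (\ref{eq:know}) follows.

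In case (D1), take $\xi=\bigwedge_{\tau\sim_c\sigma}(\dia{\tau}\top\to\dia{\tau}\psi)$. Then (\ref{eq:know}) gives $\vdash\underline\Gamma\to K_c^\sigma\psi$, while $\neg K_c^\sigma\psi$ is a conjunct of $\underline\Gamma$.

In case (D2), put $\chi_\rho=\bigvee\{\underline\Delta:(\Delta,\rho)\in Z\}$ for each $\rho\in H(\alpha)$. Let $(\Theta,\rho)\in Z$. Then $\vdash\underline\Theta\to\dia{\rho}\psi$, because $Z\subseteq W_\alpha(\psi)$. Choose $G\in N^k$ such that, for every $c\in G$, the $c$-class of $(\Theta,\rho)$ in $W_\alpha$ lies in $Z$. For $c\in G$, $\Delta\sim_c\Theta$ in $W$ and $\tau\sim_c\rho$, either $\dia{\tau}\top\notin\Delta$ or $(\Delta,\tau)\in Z$. In both cases, $\vdash\underline\Delta\to(\dia{\tau}\top\to\chi_\tau)$. So by (\ref{eq:know}),
\[\vdash\underline\Theta\to\dia{\rho}\psi\wedge\bigwedge_{c\in G}K_c\bigwedge_{\tau\sim_c\rho}(\dia{\tau}\top\to\chi_\tau).\]
Taking the disjunction over $\Theta$ gives the premise of Induction for $\rho$; it is trivial if the disjunction is empty. The rule yields $\vdash\chi_\sigma\to\dia{\sigma}\safe\psi$. But $\underline\Gamma$ is a disjunct of $\chi_\sigma$ and has $\neg\dia{\sigma}\safe\psi$ as a conjunct.
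\end{proof}

\begin{lemma}[Truth]
\label{lem:truth}
Suppose that no type is defective in $W$, and let $M=M_W$. If $(\alpha,\psi)\in\sub(\gamma)$ and the set of states of $M^\alpha$ is $W_\alpha$, then $\ext{\psi}_{M^\alpha}=W_\alpha(\psi)$.
\end{lemma}
\begin{proof}
Under the hypothesis, $M^\alpha$ and $W_\alpha$ also have the same relations. We use induction on $|\psi|$, for all $\alpha$ at once. Item numbers refer to Lemma~\ref{lem:lift}. The case of $\top$ is the hypothesis, and atoms and Boolean connectives are covered by items 2 and 3.

Let $\psi=K_c\chi$ and $(\Gamma,\sigma)\in W_\alpha$. By item 4, $\dia{\sigma}\psi\in\Gamma$ iff $K_c^\sigma\chi\in\Gamma$. If $K_c^\sigma\chi\in\Gamma$, then it belongs to every $\Delta\sim_c\Gamma$, and item 5 puts the $c$-class of $(\Gamma,\sigma)$ inside $W_\alpha(\chi)$. The converse holds because (D1) fails. The induction hypothesis for $\chi$ finishes this case.

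Let $\psi=\safe\chi$. By item 7, $W_\alpha(\psi)\subseteq W_\alpha(\chi)$, and for each $(\Gamma,\sigma)\in W_\alpha(\psi)$ there are $k$ agents $c$ with $K_c^\sigma\psi\in\Gamma$. As before, item 5 puts their classes inside $W_\alpha(\psi)$. So $W_\alpha(\psi)$ is a safe subset of $W_\alpha(\chi)$. It is the largest one because (D2) fails. By the induction hypothesis, $W_\alpha(\chi)=\ext{\chi}_{M^\alpha}$.

Let $\psi=[A]\chi$. By the induction hypothesis for $\pre(e)$, the pair $(\Gamma,\sigma e)$ is a state of $M^{\alpha A}$ iff $\dia{\sigma}\pre(e)\in\Gamma$. By item 1, this holds iff $\dia{\sigma e}\top\in\Gamma$. Thus the set of states of $M^{\alpha A}$ is $W_{\alpha A}$, and the induction hypothesis applies to $(\alpha A,\chi)$. The claim now follows from item 6.
\end{proof}

We can now prove the main result.

\begin{theorem}[Completeness]
\label{thm:complete}
Let $3\le k\le n$ and $O\subseteq\{\sa,\sai,\safe\}$. A formula of $\lang_O$ is valid iff it is derivable in $\sys_O$. Moreover, every satisfiable formula of $\lang_O$ has a finite model.
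\end{theorem}
\begin{proof}
Soundness is Proposition~\ref{prop:sound}. Suppose first that $\safe\in O$ whenever $\sai\in O$. Given $\gamma$, start with the set of all types and remove defective types one at a time, until a set $W$ without defective types remains. By Lemma~\ref{lem:defect}, $W$ is exhaustive. If no member of $W$ contains $\dia{\epsilon}\gamma$, it follows that $\vdash\neg\gamma$. If some $\Gamma\in W$ contains it, then $M_W,\Gamma\models\gamma$ by Lemma~\ref{lem:truth} with $\alpha=\epsilon$. So every formula is refutable or has a finite model, which gives both claims.

The languages $\lang_\sai$ and $\lang_{\sa\sai}$ inherit the finite model property from their extensions with $\safe$. A valid formula of either language has a derivation in $\sys_{O\cup\{\safe\}}$. Replacing $\safe$ throughout turns this into a derivation in $\sys_O$ and leaves the last line unchanged.
\end{proof}

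By the finite model property, two formulas that agree on finite models are equivalent. Hence the separations of Section~\ref{sec:expressivity} also hold over finite models.

\subsection{The length of induction}
\label{sec:unbounded}

For public announcements and common knowledge, an induction rule for a single announcement suffices, since consecutive announcements can be composed \cite{del}. Our rule for safe announcements admits no such restriction.

\begin{theorem}
\label{thm:unbounded}
Let $n>k$ and $m\ge1$. If Induction is restricted to sequences of fewer than $m$ announcements, then $\sys_{\sai\safe}$ is incomplete.
\end{theorem}
\begin{proof}
Take the models of Definition~\ref{def:tower}. We first show that every theorem of the restricted system holds under $\Vdash$ at all states of $M_1,\dots,M_{m+1}$. The first two parts of Table~\ref{tab:system} are sound for $\Vdash$, because an update is still the restriction to the extension of its precondition, and non-empty updates stay within the family. Mix is sound because $\safe\psi$ still denotes a safe set of $\psi$-states.

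Suppose that the premise of Induction holds throughout $M_i$, and let $Z$ be the $\Vdash$-extension of its invariant $\chi$ in $M_i$. We may assume that $Z\ne\emptyset$. Then the announcements lead to some $M_j$, and $Z$ is a safe set of $\psi$-states of $M_j$. If $j\le m$, the conclusion follows as usual. If $j=m+1$, then $i\ge2$, since there are fewer than $m$ announcements. By Lemma~\ref{lem:balanced}, $Z$ is balanced, so $Z=X\cup Y$ by Lemma~\ref{lem:tower}. Again the conclusion follows.

It remains to find a valid formula that fails under $\Vdash$. Put
\begin{gather*}
u=\bigwedge_{i\le m}\neg p_i,\qquad\eta=y\vee(u\wedge\hat K_{a_3}p_1),\\
\theta=\Big(\eta\to q\wedge\bigvee_{G\in N^k}E_G(u\to\eta)\Big),\\
\gamma=\big(\eta\to[(\theta\wedge\neg p_1)\sai][\neg p_2\sai]\cdots[\neg p_m\sai]\safe q\big).
\end{gather*}
In any model $M$, each state that survives these $m$ announcements satisfies $\theta\wedge u$ in $M$. Hence the survivors that satisfy $\eta$ in $M$ form a safe set of $q$-states in the final model. So $\gamma$ is valid.

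In $M_1$ the formula $\eta$ defines $Y$, and $\theta$ holds everywhere because $Y$ is a safe set of $q$-states in $M_{m+1}$. By Lemma~\ref{lem:tower}, the announcements lead from $M_1$ to $M_{m+1}$. There $\safe q$ is false everywhere under $\Vdash$. So $\gamma$ fails under $\Vdash$ at the states of $Y$.
\end{proof}

\section{Complexity}
\label{sec:complexity}

The proof of Theorem~\ref{thm:complete} is a decision procedure, and we now show that it is optimal for the languages that can express safety. We use the fact that alternating polynomial space is \textsc{ExpTime} and alternating exponential space is \textsc{2ExpTime} \cite{cks}.

\subsection{Encoding computations}

Fix an alternating one-tape machine that halts on every branch, and in which every non-halting configuration has two successors, possibly equal. On a given input, its configurations are written as cyclic words of length $2^\ell$ over an alphabet $\Sigma$ of tape symbols and state--symbol pairs. Here $\ell$ is logarithmic in the input length for polynomial space, and polynomial in it for exponential space. The $h$-th successor, for $h=1,2$, is computed cell by cell by a function $\delta_h:\Sigma^3\to\Sigma$.

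We store configurations in the classes of two agents $a$ and $b$. For $c\in\{a,b\}$, let $\bar c$ be the other one. We use address atoms $y=(y_1,\dots,y_\ell)$, atoms $t_\lambda$ for $\lambda\in\Sigma$, and atoms $\init$ and $\go^c_h$. Let $x=(x_1,\dots,x_\ell)$ be placeholders for truth values. For $i\in\{-1,0,1\}$, put
\[T^c_\lambda(x+i)=K_c(y=x+i\to t_\lambda),\]
where the equation is a polynomial-size Boolean formula for addition modulo $2^\ell$. Put $\inn^a=\init\vee\go^b_1\vee\go^b_2$ and $\inn^b=\go^a_1\vee\go^a_2$. Let $\psi(x)$ be the conjunction of the following, for all $c\in\{a,b\}$, $h\in\{1,2\}$ and $\lambda,\mu,\nu\in\Sigma$.
\begin{itemize}
\item[(i)] If $\inn^c$, then exactly one of the formulas $T^c_{\lambda'}(x)$, for $\lambda'\in\Sigma$, holds.
\item[(ii)] $\init\to K_a\iota$, where the Boolean formula $\iota$ says that $t_{\lambda'}$ holds for the symbol $\lambda'$ in cell $y$ of the initial configuration.
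\item[(iii)] $\go^c_h\wedge T^c_\lambda(x-1)\wedge T^c_\mu(x)\wedge T^c_\nu(x+1)\to T^{\bar c}_{\delta_h(\lambda,\mu,\nu)}(x)$.
\item[(iv)] $\inn^c\wedge T^c_\lambda(x)$ implies $\hat K_c\go^c_1\wedge\hat K_c\go^c_2$ if $\lambda$ carries a universal state, $\hat K_c\go^c_1\vee\hat K_c\go^c_2$ if it carries an existential state, and $\bot$ if it carries a rejecting state.
\end{itemize}
The formula $\psi(x)$ has polynomial size. It is a Boolean combination of atoms and formulas $K_c\beta(x)$ with $\beta$ Boolean, and the placeholders occur only in the latter. Call a two-agent model \emph{good} if it has an $\init$-state and satisfies $\psi(v)$ everywhere, for all $v\in\{\bot,\top\}^\ell$.

\begin{lemma}
\label{lem:machine}
The input is accepted iff there is a good model.
\end{lemma}
\begin{proof}
In a good model, (i) says that every $c$-class with an $\inn^c$-state stores a unique word. By (ii), some class stores the initial configuration. Consider a reachable configuration that is stored. By (iv) it is not in a rejecting state. By (iii) and (iv), both of its successors are stored if it is universal, and at least one if it is existential. By induction on the maximal remaining running time, it is accepting.

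Conversely, take a finite accepting computation tree. For each node create a class, of $a$ at even depth and of $b$ at odd depth. Put in it one state per cell, which carries the address of the cell and only the atom $t_\lambda$ for its symbol. For each edge from a $c$-node to its $h$-th successor, add a state that belongs to both classes and satisfies $\go^c_h$ and every $t_\lambda$. Add to the root class a state satisfying $\init$ and every $t_\lambda$. Atoms not mentioned are false, and all other classes are singletons. Conditions (i)--(iv) hold by construction at the added states, and vacuously at the cell states.
\end{proof}

\subsection{Lower and upper bounds}

Take fresh atoms $g$, $r$ and $o_j,z_j$ for $1\le j\le\ell$. Fix a group $I\in N^k$ containing $a$ and $b$. For a model $M$, let $M|g$ be its restriction to the $g$-states and to the agents $a,b$.

In the other direction, we expand a two-agent model $M_0$ to a model $M_0^+$ for all agents. The atom $g$ holds exactly at the old states. Add a state $*$, which is the only state where $r$ fails. For every agent outside $I$, the old states together with $*$ form one class. For each $c\in\{a,b\}$, each $c$-class $C$ of $M_0$ and each $j\le\ell$, add a \emph{marker} of index $j$. It consists of a state $u$ satisfying $o_j$ and a state $u'$ satisfying $z_j$. The state $u$ joins the $c$-class $C$, and $\{u,u'\}$ is a class of every agent other than $c$. The atoms $o_j,z_j$ hold nowhere else, and all remaining classes are singletons.

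Call a formula $\theta$ \emph{adequate} if it has the following two properties.
\begin{itemize}
\item[(A)] If $M,s\models g\wedge\theta$, then $M|g,s\models\psi(v)$ for all $v$.
\item[(B)] If $M_0$ is good, then $\theta$ holds at all $g$-states of $M_0^+$.
\end{itemize}

\begin{lemma}
\label{lem:global}
If $\theta$ is adequate, then the input is accepted iff the following formula is satisfiable:
\[g\wedge\init\wedge\safe\Big(r\wedge\big(g\to\theta\wedge\bigwedge_{c\notin I}\neg K_c r\big)\Big).\]
\end{lemma}
\begin{proof}
Suppose that the formula holds at $M,s$, and let $Z$ be the extension of its last conjunct. At a $g$-state of $Z$, no agent outside $I$ has her class inside $Z$. Since $Z$ is safe, all agents of $I$ do. So the $g$-states of $Z$ form a submodel of $M|g$ that contains $s$ and is closed under $\sim_a$ and $\sim_b$. By (A), it is good. Conversely, let $M_0$ be good. The $r$-states of $M_0^+$ form a safe set, as witnessed by $I$. By (B), the formula holds at any $\init$-state of $M_0$. Now apply Lemma~\ref{lem:machine}.
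\end{proof}

The conjunction of all $\psi(v)$, with knowledge relativised to $g$, is adequate but has $2^\ell$ conjuncts. Pseudo-anonymous announcements let us compress it, with the identity of the $j$-th announcer serving as the $j$-th bit of $v$.

\begin{lemma}
\label{lem:compress}
An adequate formula of $\lang_\sa$ can be computed in time polynomial in $\ell$ and the size of $\psi(x)$.
\end{lemma}
\begin{proof}
Let $A_j=(\neg z_j)\sa$ and $\alpha=A_1\cdots A_\ell$. Write $[\alpha]$, $[\alpha_{<j}]$ and $[\alpha_{>j}]$ for the strings of modalities given by $\alpha$ and by its parts before and after $A_j$. Put $x^a_j=\hat K_a o_j$ and $x^b_j=\neg\hat K_b o_j$. Obtain $\psi^*$ from $\psi(x)$ by replacing each $K_c\beta(x)$ with $K_c(g\to\beta(x^c))$. Let $\theta$ be the conjunction of
\begin{align*}
\theta_1&=\bigwedge_j\bigwedge_{c\in\{a,b\}}K_c(g\to K_a\neg z_j\wedge K_b\neg z_j),\\
\theta_2&=\bigwedge_j[\alpha_{<j}]\Big(\dia{A_j}[\alpha_{>j}](x^a_j\wedge x^b_j)\wedge\dia{A_j}[\alpha_{>j}](\neg x^a_j\wedge\neg x^b_j)\Big),\\
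\theta_3&=[\alpha]\Big(\bigwedge_j(x^a_j\leftrightarrow x^b_j)\to\psi^*\Big).
\end{align*}
We will use the fact that updates preserve knowledge of Boolean formulas. Suppose that $M,s\models g\wedge\theta_1$, and that $x^a$ and $x^b$ both have the value $v$ at a state $(s,\sigma)$ of $M^\alpha$. We claim that
\begin{equation}
\label{eq:bits}
M^\alpha,(s,\sigma)\models\psi^*\quad\text{iff}\quad M|g,s\models\psi(v).
\end{equation}
Let $c\in\{a,b\}$. The value of $x^c$ is constant on the $c$-class of $(s,\sigma)$. Moreover, every $g$-state $t\sim_c s$ has a copy in that class: let $c$ announce at the steps where she does in $\sigma$, and let $\bar c$ announce at the others. This history is executable at $t$ by $\theta_1$. Hence $K_c(g\to\beta(x^c))$ holds at $(s,\sigma)$ iff $K_c\beta(v)$ holds at $s$ in $M|g$. This proves (\ref{eq:bits}).

For (A), fix $v$. Using $\theta_2$, choose events one after another so that $(s,\sigma)$ is a state of $M^\alpha$ at which $x^a$ and $x^b$ have the value $v$. Then apply $\theta_3$ and (\ref{eq:bits}).

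For (B), note that in $M_0^+$ every agent knows $\neg z_j$ at every state outside the markers of index $j$. So at the $g$-states $\theta_1$ holds and all histories are executable. Consider a marker $u,u'$ of index $j$ attached to a $c$-class. All histories for $A_1\cdots A_{j-1}$ are executable at both $u$ and $u'$. Hence $c$ is the only agent who can make the $j$-th announcement at a copy of $u$, while anyone can make the later ones. So $(u,\sigma)$ is a state of the final model iff $c$ is the $j$-th announcer in $\sigma$. It follows that, for a $g$-state $s$, the formula $\hat K_c o_j$ holds at $(s,\sigma)$ iff $c$ is the $j$-th announcer in $\sigma$. Thus the announcers $a$ and $b$ witness the two diamonds in $\theta_2$. Finally, $\theta_3$ follows from (\ref{eq:bits}), because $M_0^+|g$ is the good model $M_0$, apart from the fresh atoms.
\end{proof}

\begin{theorem}
\label{thm:complexity}
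For all fixed $3\le k\le n$, satisfiability is \textsc{ExpTime}-complete for $\lang_\safe$, $\lang_\sai$ and $\lang_{\sai\safe}$, and \textsc{2ExpTime}-complete for $\lang_{\sa\safe}$, $\lang_{\sa\sai}$ and $\lang_{\sa\sai\safe}$.
\end{theorem}
\begin{proof}
By the proof of Theorem~\ref{thm:complete} and soundness, $\gamma$ is satisfiable iff some type containing $\dia{\epsilon}\gamma$ survives the elimination. The largest safe subset of a finite set is found in polynomial time, by repeatedly deleting states that have fewer than $k$ classes inside the current set. So the elimination takes time $2^{O(|\cl(\gamma)|)}$ times a polynomial in $|\gamma|$. By (\ref{eq:size}), this is singly exponential without $\sa$ and doubly exponential in general.

For \textsc{ExpTime}-hardness of $\lang_\safe$, take a machine using polynomial space, so that $2^\ell$ is polynomial. Apply Lemma~\ref{lem:global} to $\bigwedge_v\psi(v)$, with each $K_c\beta$ replaced by $K_c(g\to\beta)$. For \textsc{2ExpTime}-hardness of $\lang_{\sa\safe}$, take a machine using exponential space and apply Lemmas~\ref{lem:global} and~\ref{lem:compress}. The other four lower bounds follow, since the single subformula $\safe\phi$ can be replaced by $\dia{\phi\sai}\top$.
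\end{proof}

\section{Discussion}
\label{sec:discussion}

Each of the logics built from the operators of \cite{agst} now has a complete axiomatisation in its own language. The results also qualify the relation between safety and safe announcements. A single safe announcement is a public announcement of safety, as shown in \cite{agst}. But when there are more agents than the threshold requires, safety after an announcement cannot be described by safety before it, and no bounded depth of announcements describes all conversations.

Our systems are finitary, but those for the dynamic languages are not finite lists of plain schemata and rules. The languages with $\sa$ use the recursively defined abbreviation $\dia{\phi\sa_a}$, and Induction has one form for each sequence of announcements. Theorem~\ref{thm:unbounded} shows that this particular rule cannot be truncated in $\sys_{\sai\safe}$ when $n>k$. It does not exclude a finite system based on different rules, and we leave the existence of such a system open.

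Two extensions suggested in \cite{agst} are also not covered here: distributed knowledge in the object language, and quantification over anonymous announcements. For the first, the identification of $\phi\sai$ with a public announcement would have to be re-examined, because our proof of Lemma~\ref{lem:basic} relies on invariance under ordinary bisimulation.

\end{document}
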